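\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\vep}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\sn}{\mathsf{s}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\eff}{eff}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Frequencies needed for stable laws with small index]
{The number of frequencies needed for efficient estimation of stable laws with small index}
\author{Claude}
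\date{Autonomous unpublished manuscript}

\begin{abstract}
Sharp bounds are obtained for the efficiency of smooth estimators of a stable law that use the empirical characteristic function at $k$ frequencies. Efficiency means the ratio of large-sample variances when all four parameters are unknown. We let the index $\alpha$ tend to zero with the skewness $\beta\in(-1,1)$ fixed. If the frequencies are placed optimally, any $k\to\infty$ suffices for the index and the scale. The skewness requires $k$ of order $\alpha^{-2}$, and we find its limiting efficiency as an explicit function of $\alpha^2k$. The location parameter of the classical parametrization requires exponentially many frequencies: its best efficiency is $\Phi\big(\sqrt{3\alpha}\,\{\log k-\alpha^{-1}\log(3e/2)\}\big)+o(1)$, where $\Phi$ is the standard normal distribution function. On the equally spaced grids of trigonometrically approximated maximum likelihood estimation, the best joint efficiency tends to one if and only if $\alpha k^\alpha\to\infty$.
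\end{abstract}
\maketitle

\section{Introduction}

This paper determines how many values of the empirical characteristic function (ch.f.) are needed to estimate a stable law efficiently when its index $\alpha$ is small. The question comes from the trigonometrically approximated maximum likelihood estimation (TMLE) of Matsui and Sueishi \cite{MS}. Following Brant \cite{Brant}, they project the score onto the sines and cosines of $k$ frequencies. The estimator has asymptotic covariance $\wt I^{-1}$, where $\wt I$ is the covariance of the projected score. At each interior parameter they prove that $\wt I$ approaches the Fisher information $I$ along suitable grids $\{\tau,2\tau,\dots,k\tau\}$, and that TMLE is then efficient. Their simulations, which cover $0.5\le\alpha\le1.9$, lead them to suggest that about $100$ points are enough whatever the index \cite[Remark 3.7]{MS}. They also notice some loss at the smallest indices, and they leave the choice of the grid in that range to future work \cite[Remark 4.1]{MS}.

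We show how far a better grid can reduce this loss. Fix the skewness $\beta\in(-1,1)$ and let $\alpha\to0$. For the index and the scale, any number of well-placed frequencies that tends to infinity gives full efficiency. The situation is different for $\beta$ and for the location $\zeta$ of the classical parametrization. The table gives necessary and sufficient conditions for the best efficiency to tend to one. Here
\begin{equation}\label{z}
 z(\alpha,k)=\sqrt{3\alpha}\,\Big(\log k-\frac1\alpha\log\frac{3e}2\Big).
\end{equation}
\begin{center}
\begin{tabular}{|l|c|c|}\hline
parameter & arbitrary frequencies & grids $\{\tau,\dots,k\tau\}$\\ \hline
skewness $\beta$ & $\alpha^2k\to\infty$ & $k^\alpha\to\infty$\\
location $\zeta$ & $z(\alpha,k)\to\infty$ & $z(\alpha,k)\to\infty$\\
all four jointly & $z(\alpha,k)\to\infty$ & $\alpha k^\alpha\to\infty$\\ \hline
\end{tabular}
\end{center}
\smallskip
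In five of the six cases we obtain the whole limiting efficiency curve. In particular, no choice of $C^{1/\alpha}$ frequencies with $C<3e/2\approx4.08$ retains a positive fraction of the information about the location. For equally spaced grids, no constant $C$ gives positive joint efficiency. The bounds allow the frequencies to depend on the true parameter, and they apply to every differentiable Fisher-consistent function of the empirical ch.f.\ at those frequencies.

We briefly review earlier work. Feuerverger and McDunnough \cite{FM} showed that, at a fixed parameter, a sufficiently rich finite grid has efficiency arbitrarily close to one. Carrasco and Florens \cite{CF} developed a method with a continuum of moment conditions. Recently Zabolotnii \cite[Theorem 6.1]{Zab} gave a projection proof that $\wt I\uparrow I$ along any nested grids with dense union. These results do not say how large the grid must be. Rules for selecting the points have been proposed by Koutrouvelis \cite{Kou} and by Kakinaka and Umeno \cite{KU}, among others. Location estimation from a single frequency is studied by Tepedelenlioglu et al.\ \cite{TBS}. We know of no earlier result that determines how $k$ must grow as $\alpha$ decreases.

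As for small indices, Cressie \cite{Cre} proved that $|X|^{-\alpha}$ has an exponential limit law when $X$ is strictly stable. This limit accounts for the information about index, scale and skewness. It does not describe the information about the location, which comes from an event of exponentially small probability. The Fisher information at the other end of the range, $\alpha\to2$, is treated by Matsui \cite{Mat}.

Two tools are borrowed from approximation theory. Our impossibility results start from an inequality for exponential sums of Borwein, Erd\'elyi and Zhang \cite{BEZ}, which needs no separation of the frequencies. Two of our constructions use Maurey's random sampling argument, in the Fourier form of Barron \cite{Bar}. For equally spaced grids we use the wrapped density, as in \cite{Brant,MS}.

Section \ref{sec:setting} defines the efficiencies and Section \ref{sec:main} states the results. Supplementary results are collected in Appendix \ref{app:A}, and the theorems are proved in Appendix \ref{app:B}.

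\section{Efficiency of a finite set of frequencies}\label{sec:setting}

\subsection{Preliminary}
For $0<\alpha<1$ we write the stable ch.f.\ in the classical form
\[
 \varphi(u;\theta)=\exp\{-|\sigma u|^\alpha(1-i\xi\sign u)+i\zeta u\},\qquad
 \xi=\beta\tan\frac{\pi\alpha}2,
\]
with $\theta=(\zeta,\sigma,\alpha,\beta)^\top$. The location parameter in \cite{MS} is $\mu=\zeta+\sigma\xi$. Let $f$ be the density, let $S_\zeta,S_\sigma,S_\alpha,S_\beta$ be the scores, and let $I$ be the Fisher information matrix. The inner product and norm of $L^2(f)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, while $\|\cdot\|_p$ refers to Lebesgue measure. We put $\wh\eta(u)=\int e^{iux}\eta(x)\,dx$. Throughout, $W$ is a standard exponential random variable.

\subsection{Information bound and efficiencies}
Let $U\subset(0,\infty)$ consist of $k\ge2$ points. Let $\cT_U$ be the real span of $1$, $\cos ux$ and $\sin ux$, $u\in U$. Denote by $\wt I$ the Gram matrix of the projections of the four scores onto $\cT_U$. It is nonsingular, and $\wt I^{-1}$ is the asymptotic covariance of TMLE on $U$ \cite[Lemma 2.2 and Theorem 3.1]{MS}. By elementary Hilbert space geometry,
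\begin{align}
 \wt I_{jj}&=\sup\{\langle P,S_j\rangle^2:\ P\in\cT_U,\ \|P\|\le1\},\label{var1}\\
 1/(\wt I^{-1})_{jj}&=\sup\{\langle P,S_j\rangle^2:\ P\in\cT_U,\ \|P\|\le1,\ P\perp S_i\text{ for }i\ne j\}.\label{var2}
\end{align}

Suppose that an estimator of $\theta_j$ is a differentiable Fisher-consistent function of the empirical ch.f.\ on $U$. Its influence function $P$ belongs to $\cT_U$, and differentiating the consistency identity gives $\langle P,S_i\rangle=\delta_{ij}$. By \eqref{var2}, its asymptotic variance is at least $(\wt I^{-1})_{jj}$. Thus the best efficiencies available on $U$ are
\[
 \eff_j(U)=\frac{(I^{-1})_{jj}}{(\wt I^{-1})_{jj}}\quad(j=\zeta,\sigma,\alpha,\beta),
 \qquad \eff_*(U)=\min_{a\ne0}\frac{a^\top\wt Ia}{a^\top Ia}.
\]
We call $\eff_*$ the joint efficiency. It satisfies $\eff_*\le\eff_j\le1$ and does not depend on the parametrization. For $j\in\{\zeta,\sigma,\alpha,\beta,*\}$ define
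\[
 \cE_j(k)=\sup_{\#U=k}\eff_j(U),\qquad
 \cE_j^{\rm eq}(k)=\sup_{\tau>0}\eff_j(\{\tau,2\tau,\dots,k\tau\}).
\]
Both are nondecreasing in $k$. Neither depends on $\zeta$ or $\sigma$, because a translation preserves $\cT_U$ and a dilation only rescales $U$. We therefore evaluate everything at $\zeta=0$, $\sigma=1$.

\section{Asymptotics of the efficiency for small index}\label{sec:main}

From now on $\beta\in(-1,1)$ is fixed. Limits are taken along an arbitrary sequence $\alpha\to0$, and $k\ge2$ may depend on $\alpha$.

\subsection{Asymptotics when the frequencies are arbitrary}
We begin with the two parameters that need few frequencies.

\begin{theorem}\label{thm:index}
If $k\to\infty$, however slowly, there are sets $U$ of $k$ points such that $\eff_\alpha(U)\to1$ and $\eff_\sigma(U)\to1$.
\end{theorem}

To describe the skewness, put
\begin{equation}\label{Psi}
 D(t)=\frac{e^t\sqrt{1-e^{-t}}}{t},\qquad
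 \Psi(y)=\min_{\lambda\ge0}\big\{y\lambda^2+\E\,(1-\lambda D(W))_+^2\big\},\quad y\ge0,
\end{equation}
and $\Psi(\infty)=1$. Then $\Psi(0)=0$, $0<\Psi(y)<1$ for $0<y<\infty$, and $\Psi(y)\to1$ as $y\to\infty$.

\begin{theorem}\label{thm:skew}
If $\alpha^2k\to\kappa\in[0,\infty]$, then
\[
 \cE_\beta(k)\to\Psi\big(\pi^2(1-\beta^2)\kappa/2\big).
\]
\end{theorem}

The proof also describes a design that attains the limit when $0<\kappa<\infty$. Apart from $o(k)$ auxiliary points, the values $t=u^\alpha$ form a suitable sample from the density proportional to $(1-\lambda D(t))_+\sqrt{1-e^{-t}}/t$, where $\lambda$ is the minimizer in \eqref{Psi}.

The next theorem treats the location, which also governs the joint efficiency.

\begin{theorem}\label{thm:loc}
$(\mathrm i)$ For every sequence $k$, each of $\cE_\zeta(k)$, $\cE_\zeta^{\rm eq}(k)$ and $\cE_*(k)$ equals
\[
 \Phi(z(\alpha,k))+o(1),
\]
where $z(\alpha,k)$ is given by \eqref{z} and $\Phi$ is the standard normal distribution function.

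\noindent$(\mathrm{ii})$ Put $\delta_\alpha=2\sqrt3\cos(\pi\beta/2)\,(8/27)^{1/\alpha}$. For every sequence $k$,
\[
 \cE_\zeta(k)\le(1+o(1))\,k\,\delta_\alpha .
\]
If $\limsup k^\alpha<e$, then also $\cE_\zeta(k)\ge(1+o(1))(k-2)\,\delta_\alpha$.
\end{theorem}

Hence, with any fixed number $k\ge3$ of points, the best efficiency for $\zeta$ is of exact order $(8/27)^{1/\alpha}$.

\begin{remark}
The following informal picture may help in reading the proofs. For small $\alpha$, the variable $|X|$ is spread over about $1/\alpha$ octaves. One cosine detects whether $|X|$ is below a given level, which is what index and scale require. One sine detects the sign of $X$ on only a few octaves, so it carries information of order $\alpha^2$ about $\beta$. The information about $\zeta$ lies at frequencies near $(3/(2\alpha))^{1/\alpha}$, whereas the height of the density is about $(e\alpha)^{-1/\alpha}$. An efficient estimating function must therefore concentrate on an event of probability about $(3e/2)^{-1/\alpha}$. A sum of $k$ exponentials cannot concentrate on an interval around the peak whose probability is much smaller than $1/k$.
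\end{remark}

\subsection{Asymptotics when the frequencies are equally spaced}
The efficiency theorem of \cite{MS} concerns the grids $\{\tau,\dots,k\tau\}$. By Theorem \ref{thm:loc}(i), they have the optimal threshold for the location alone. For the skewness, and for the four parameters together, they need far more points than optimal designs.

\begin{theorem}\label{thm:grid}
$(\mathrm i)$ If $k^\alpha\to R\in[1,\infty]$, then
\[
 \cE_\beta^{\rm eq}(k)\to(1-R^{-1})\,R^{-1/(R-1)},
\]
where the limit is read as $0$ for $R=1$ and as $1$ for $R=\infty$.

\noindent$(\mathrm{ii})$ If $\alpha k^\alpha\to\kappa\in[0,\infty)$, then $\limsup\cE_*^{\rm eq}(k)\le e^{-3/(2\kappa)}$, read as $0$ for $\kappa=0$. If $\alpha k^\alpha\to\infty$, then $\cE_*^{\rm eq}(k)\to1$.
\end{theorem}

\begin{remark}
$(\mathrm i)$ The efficiencies compare asymptotic variances, so the sample size tends to infinity before $\alpha\to0$. We give no error bounds at a particular $\alpha$, and the theorems do not conflict with the simulations in \cite{MS}. The boundary values $\beta=\pm1$ are not covered.

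\noindent$(\mathrm{ii})$ The quantities $\eff_\alpha$, $\eff_\sigma$, $\eff_\beta$ and $\eff_*$ are the same in the parametrization of \cite{MS}. The proof of Theorem \ref{thm:loc} applies also to $\wt I_{\zeta\zeta}/I_{\zeta\zeta}$, which is the efficiency for $\mu$ when the other parameters are known. The theorem is not a statement about $\mu=\zeta+\sigma\xi$ when they are unknown.
\end{remark}

\appendix
\section{Supplementary results for Section \ref{sec:main}}\label{app:A}

We assume that $\alpha$ is small, and in particular that $\alpha\le1/4$. Positive constants $c,C$ may depend on $\beta$ and on fixed auxiliary functions and intervals, but not on $\alpha$, $k$ or $U$. We regard
\[
 \vep=\sign x,\qquad T=|x|^{-\alpha}
\]
as functions of $x$, and we put $p_\pm=(1\pm\beta)/2$. The normalized scores are $\bar S_\zeta=I_{\zeta\zeta}^{-1/2}S_\zeta$, $\bar S_\sigma=S_\sigma/\alpha$, $\bar S_\alpha=\alpha S_\alpha$ and $\bar S_\beta=S_\beta$. The last three will be approximated by
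\[
 L_\sigma=1-T,\qquad L_\alpha=1+(1-T)\log T,\qquad
 L_\beta=\frac{\vep}{2p_\vep}=\frac{\vep-\beta}{1-\beta^2}.
\]
We use the fact that stable densities are unimodal \cite{Yam}.

\subsection{The density and the Fisher information}

\begin{lemma}\label{lem:density}
$(\mathrm i)$ We have $f(x)\le C\alpha/|x|$. Moreover, $|x|f(x)/\alpha-p_\vep Te^{-T}\to0$ uniformly for $T$ in compact subsets of $(0,\infty)$.

\noindent$(\mathrm{ii})$ We have $f(x)\ge c\alpha(1+|x|)^{-1-2\alpha}$ for all $x$, and $f(x)\ge e^{-C/\alpha}/|x|$ for $1\le T\le2/\alpha$.

\noindent$(\mathrm{iii})$ Under $f$, the law of $(\vep,T)$ converges to $p_\vep e^{-t}dt$, and each moment of $T$ and of $|\log T|$ stays bounded. Furthermore, $\|\bar S_j-L_j\|\to0$ for $j=\sigma,\alpha,\beta$, and $(\E|S_\sigma(X)|^{2/\alpha})^{\alpha/2}\le C$.
\end{lemma}

\begin{proof}
We use the representation of Chambers, Mallows and Stuck \cite{CMS} (see also \cite{Wer}), split according to the sign. It states that $\vep=\pm1$ with probabilities $\rho_\pm=1/2\pm(\pi\alpha)^{-1}\arctan\xi$ and that, given $\vep$,
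\[
 T\overset{d}{=}W^{1-\alpha}e^{-\Lambda(Y)},\qquad
 e^{\Lambda(y)}=\sqrt{1+\xi^2}\;
 \frac{\sin^\alpha(\pi\rho_\vep\alpha y)\,\sin^{1-\alpha}(\pi\rho_\vep(1-y+\alpha y))}{\sin(\pi\rho_\vep(1-y))},
\]
where $Y$ is uniform on $(0,1)$ and independent of $W$. Hence, for general $\sigma$, the pair $(X,Y)$ has density
\begin{equation}\label{joint}
 F(x,y)=\frac{\rho_\vep\,\alpha}{(1-\alpha)|x|}\,we^{-w},\qquad
 w=\big(\sigma^\alpha Te^{\Lambda(y)}\big)^{1/(1-\alpha)}.
\end{equation}
The functions $\rho_\pm$ are smooth at $\alpha=0$, with values $p_\pm\in(0,1)$. Also $\log\{\sin(\pi\rho s)/s\}$ is smooth for $\rho\in(0,1)$ and $s\in[0,1]$. Therefore
\[
 \Lambda=\alpha\log q+(1-\alpha)\log(1+q)+\alpha\,\Xi_\vep(\alpha,\beta,y),\qquad q=\frac{\alpha y}{1-y},
\]
where $\Xi_\vep$ is smooth up to $\alpha=0$ and $y\in\{0,1\}$. It follows that $\Lambda$, $\alpha\partial_\alpha\Lambda$ and $\partial_\beta\Lambda$ tend to zero locally uniformly in $y\in(0,1)$, and that they are dominated by $C(1+|\log y(1-y)|)$. We also have $e^{-\Lambda}\le Cy^{-\alpha}$.

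Integrating \eqref{joint} over $y$ gives (i) by bounded convergence. Integrating only over $[1/4,3/4]$ gives $f\ge c\alpha T^2/|x|$ for $T\le1$. It also gives the second bound in (ii), since then $1/2\le w\le C/\alpha$. For $|x|\le1$, unimodality yields $f(x)\ge\min\{f(1),f(-1)\}\ge c\alpha$. This proves (ii).

Since $W^{1-\alpha}e^{-\Lambda(Y)}\to W$, the bounds on $\Lambda$ give the first sentence of (iii). The scores of \eqref{joint} satisfy
\begin{gather*}
 \frac1\alpha\,\partial_\sigma\log F=\frac{1-w}{1-\alpha},\qquad
 \partial_\beta\log F=\partial_\beta\log\rho_\vep+\frac{(1-w)\,\partial_\beta\Lambda}{1-\alpha},\\
 \alpha\,\partial_\alpha\log F=\alpha\,\partial_\alpha\log\rho_\vep
 +\frac{1+(1-w)(\log w+\alpha\partial_\alpha\Lambda-\Lambda)}{1-\alpha}.
\end{gather*}
At $(X,Y)$ we have $w=W$, so these differ from $L_\sigma$, $L_\beta$ and $L_\alpha$ by $o(1)$ in mean square. The scores of $X$ are their conditional expectations given $X$, and conditional expectation contracts every $L^p$ norm. The remaining claims follow, the last one because $(\E|1-W|^p)^{1/p}\le Cp$ for $p\ge1$.
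\end{proof}

To describe the peak of $f$, put
\begin{gather*}
 M=\frac1\pi\int_0^\infty e^{-u^\alpha}du=\frac{\Gamma(1+1/\alpha)}\pi,\qquad
 A=\|f'\|_2^2=\frac1\pi\int_0^\infty u^2e^{-2u^\alpha}du=\frac{\Gamma(1+3/\alpha)}{3\pi\,8^{1/\alpha}},\\
 K=\max_{u>0}ue^{-u^\alpha}=(e\alpha)^{-1/\alpha},\qquad r_0=(5\alpha/6)^{1/\alpha}.
\end{gather*}
Fourier inversion gives $f\le M$, and Stirling's formula gives
\begin{equation}\label{stirling}
 M\sim\Big(\frac2{\pi\alpha}\Big)^{1/2}K,\qquad \frac AM\sim\frac{K^2}{\sqrt3}\Big(\frac{27}8\Big)^{1/\alpha}.
\end{equation}

\begin{lemma}\label{lem:peak}
Uniformly on $|x|\le r_0$ we have $f(x)/M\to\cos(\pi\beta/2)$. Moreover,
\[
 I_{\zeta\zeta}\sim\frac A{f(0)}\sim\frac{2K^2}{\delta_\alpha},\qquad
 \int_{|x|>r_0}\frac{f'^2}f=o(I_{\zeta\zeta}).
\]
The Gram matrix of $(\bar S_\zeta,\bar S_\sigma,\bar S_\alpha,\bar S_\beta)$ converges to the block diagonal matrix with blocks $1$, $I_0$ and $(1-\beta^2)^{-1}$. Here $I_0$ is the positive definite Gram matrix of $L_\sigma$ and $L_\alpha$ under $T=W$.
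\end{lemma}

\begin{proof}
We have $f(0)=M\operatorname{Re}(1-i\xi)^{-1/\alpha}\sim M\cos(\pi\beta/2)$. For $|x|\le r_0$,
\[
 |f(x)-f(0)|\le\frac1\pi\int_0^\infty\min(2,r_0u)e^{-u^\alpha}du
 =M\,\E\min\{2,(5\alpha Z/6)^{1/\alpha}\},
\]
where $Z$ has the gamma law of shape $1/\alpha$. This is $o(M)$ because $\alpha Z\to1$ in probability.

Next, $xS_\zeta=1+S_\sigma$. H\"older's inequality and Lemma \ref{lem:density}(iii) give
\[
 \int_{|x|>r_0}\frac{f'^2}f
 \le C\Big(M\int_{|x|>r_0}|x|^{-2/(1-\alpha)}dx\Big)^{1-\alpha}
 \le Cr_0^{-2}(Mr_0)^{1-\alpha}\le\frac{CM}{r_0},
\]
since $(Mr_0)^\alpha\to5/(6e)$. By \eqref{stirling}, $\{M^2/(r_0A)\}^\alpha\to48e/135<1$, so the integral is $o(A/M)$. As $f\le M$, we also get $\int_{|x|>r_0}f'^2=o(A)$. The assertions about $I_{\zeta\zeta}$ follow.

Up to $o(1)$ in norm, $\bar S_\zeta$ is thus supported on $\{|x|\le r_0\}$, an event of probability at most $2Mr_0\to0$. The $L_j$ have bounded fourth moments, so $\langle\bar S_\zeta,L_j\rangle\to0$. Lemma \ref{lem:density}(iii) completes the proof.
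\end{proof}

We record two consequences. First, since $(\wt I^{-1})_{jj}\ge1/\wt I_{jj}$,
\begin{equation}\label{diag}
 \eff_j(U)=\frac{1+o(1)}{I_{jj}\,(\wt I^{-1})_{jj}}\le(1+o(1))\frac{\wt I_{jj}}{I_{jj}},\qquad j=\zeta,\beta,
\end{equation}
uniformly in $U$. Second,
\begin{equation}\label{jointeff}
 \wt I_{jj}/I_{jj}\to1\ \text{ for }j=\sigma,\alpha,\beta
 \quad\Longrightarrow\quad \eff_*(U)=\wt I_{\zeta\zeta}/I_{\zeta\zeta}+o(1).
\end{equation}
Indeed, $I-\wt I$ is positive semidefinite, so after normalization all its entries other than the $(\zeta,\zeta)$ entry then tend to zero.

\subsection{Scales and frequencies}
The next lemma matches the frequencies with $u^\alpha=t$ to the points with $T=t$. For a function $\eta$, put
\[
 \|\eta\|_*=\int|\eta(x)|\,|x|^{1/4}(1+|x|)^\alpha dx.
\]

\begin{lemma}\label{lem:scales}
Let $g$ be a fixed Lipschitz function supported in $[a,b]\subset(0,\infty)$. Uniformly in $x\ne0$,
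\begin{align}
 \frac2\pi\int_0^\infty g(u^\alpha)\frac{\sin ux}u\,du&=\vep g(T)+O(\alpha),\label{odd}\\
 p_\vep\int_0^\infty g(t)\,t^{1/\alpha}\exp(-t^{1/\alpha}|x|)\,e^{-t}dt&=\{g(T)+o(1)\}f(x).\label{mix}
\end{align}
If $g$ is smooth, define $\eta_g$ by $\wh\eta_g(u)=\frac{i\pi\alpha}2\sign(u)\,te^{-t}g(t)$ with $t=|u|^\alpha$. Then $\|\eta_g\|_*\le Ca^{-1/(4\alpha)}$ and, uniformly in $x\neq0$,
\begin{align}
 \int_0^\infty\Big(\frac d{du}g(u^\alpha)\Big)\cos ux\,du&=g(T)+O(\alpha),\label{even}\\
 \eta_g(x)&=\{L_\beta\,g(T)+o(1)\}f(x).\label{eta}
\end{align}
\end{lemma}

\begin{proof}
For \eqref{odd} and \eqref{even} we may take $x>0$. Put $H(u)=g(u^\alpha)$. Then $|H'(u)|\le C\alpha/u$ and $\int_0^{1/x}H'=g(T)$. Integration by parts writes the left side of \eqref{odd} as $\int H'(u)\Theta(ux)\,du$, where $\Theta(s)=\frac2\pi\int_s^\infty v^{-1}\sin v\,dv$. Since $|\Theta(s)-\mathbf 1_{\{s<1\}}|\le C\min(s,1/s)$, we obtain \eqref{odd}. For smooth $g$ we also have $|H''(u)|\le C\alpha/u^2$. In \eqref{even}, replacing the cosine by $1$ on $(0,1/x)$ costs $O(\alpha)$, and the integral over $(1/x,\infty)$ is $O(\alpha)$ after one integration by parts.

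Now put $\gamma(t)=te^{-t}g(t)$. By the substitution $t=Tw^\alpha$, the left side of \eqref{mix} equals
\[
 \frac{p_\vep\alpha}{|x|}\,\E\gamma(TW^\alpha)=\frac{p_\vep\alpha}{|x|}\{\gamma(T)+O(\alpha)\}.
\]
Integration by parts and \eqref{even} give
\[
 \eta_g(x)=\frac\alpha2\int_0^\infty\gamma(u^\alpha)\sin ux\,du=\frac\alpha{2x}\{\gamma(T)+O(\alpha)\}.
\]
By Lemma \ref{lem:density}(i), \eqref{mix} and \eqref{eta} hold for $\min(a/2,1)\le T\le2b$.

Outside this range $g(T)=0$. The left sides of \eqref{mix} and \eqref{eta} are both bounded by $C\min(b^{1/\alpha},a^{-1/\alpha}x^{-2})$, where for $\eta_g$ the second bound comes from two integrations by parts. If $T<\min(a/2,1)$, then
\[
 a^{-1/\alpha}x^{-2}=(T/a)^{1/\alpha}/|x|\le C2^{-1/\alpha}T^2/|x|=o(f(x))
\]
by Lemma \ref{lem:density}(ii). If $T>2b$, unimodality and Lemma \ref{lem:density}(i) give $f(x)\ge c\alpha(2b)^{1/\alpha}$, so $b^{1/\alpha}=o(f(x))$. Finally, the bound on $\|\eta_g\|_*$ follows from $|\eta_g(x)|\le C\min(|x|^{-1},a^{-1/\alpha}x^{-2})$.
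\end{proof}

\subsection{An inequality for arbitrary frequencies}
We use the following result from \cite{BEZ}, in the form given in \cite[Lemma 12.4]{Erd} after a change of scale. If $Q$ is a complex linear combination of $N$ functions $e^{iux}$ with real $u$, then for every $\ell>0$,
\begin{equation}\label{BEZ}
 |Q(0)|^2\le N\int_0^\infty|Q(x)|^2\,\ell e^{-\ell x}dx.
\end{equation}
Apply this to $P(x+\cdot)$ with $\ell=(1+|x|)^{-1}$. Lemma \ref{lem:density}(ii) gives $f(x+s)\ge c\alpha\ell^{1+2\alpha}e^{-\ell s}$ for $s\ge0$. Hence
\begin{equation}\label{sup}
 |P(x)|\le C(k/\alpha)^{1/2}(1+|x|)^\alpha\|P\|,\qquad P\in\cT_U,\ x\in\R.
\end{equation}

For exact constants we need a version of \eqref{BEZ} that treats frequency bands separately. Fix $0<a<b<\infty$. Let $\nu$ be the measure $p_\vep e^{-t}dt$ on $\{\pm1\}\times[a,b]$. For $P\in\cT_U$, let $m(\vep,t)$ and $V(\vep,t)$ be the mean and the standard deviation of $P(\vep Wt^{-1/\alpha})$.

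\begin{proposition}\label{prop:bands}
Uniformly in $U$ and in $P\in\cT_U$ with $\|P\|\le1$,
\begin{equation}\label{budget}
 \int(m^2+V^2)\,d\nu\le1+o(1).
\end{equation}
Let $\eta_1,\dots,\eta_d$ be integrable, and suppose that the sets $B_i=\{\wh\eta_i\ne0\}$ are disjoint and do not contain $0$. Let $N_i$ be the number of points of $U\cup(-U)$ in $B_i$. Then there are measurable functions $V_i\ge0$ with $\sum_iV_i^2\le V^2$ such that, for all $\vep=\pm1$ and $t\in[a,b]$,
\begin{equation}\label{band}
 \Big|\int P\eta_i\Big|\le\sqrt{N_i}\,\|\wh\eta_i\|_\infty V_i(\vep,t)
 +Ck\alpha^{-1/2}\,t^{1/(4\alpha)}\|\eta_i\|_* .
\end{equation}
\end{proposition}

\begin{proof}
For \eqref{budget}, take $\mathbf 1_{[a,b]}\le g\le1$ in \eqref{mix}, multiply by $P^2$ and integrate.

Fix $(\vep,t)$. Put $\ell=t^{1/\alpha}$, $\omega(x)=\sqrt\ell\,e^{-\ell|x|/2}\mathbf 1_{\{\vep x>0\}}$ and $F=P-m(\vep,t)$, so that $\|\omega F\|_2=V$. Note that
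\begin{equation}\label{window}
 \int\omega^2(1+|x|)^{4\alpha}dx\le C,\qquad
 \|\omega-\omega(\cdot+y)\|_2^2=2(1-e^{-\ell|y|/2})\le\ell|y|.
\end{equation}
By \eqref{sup} and \eqref{window}, $|F(x)|\le B(1+|x|)^\alpha$ with $B=C(k/\alpha)^{1/2}$.

Write $(\eta\star F)(x)=\int F(x+y)\eta(y)\,dy$. This operation multiplies $e^{iux}$ by $\wh\eta(u)$. Thus $\eta_i\star F$ is a combination of at most $N_i$ exponentials, and its value at $0$ is $\int P\eta_i$. By \eqref{BEZ},
\[
 \Big|\int P\eta_i\Big|\le\sqrt{N_i}\,\|\omega\cdot(\eta_i\star F)\|_2 .
\]
The Cauchy--Schwarz inequality and \eqref{window} give
\begin{align*}
 \|\{\omega-\omega(\cdot+y)\}F(\cdot+y)\|_2^2
 &\le\|\omega-\omega(\cdot+y)\|_2\,\|\{\omega+\omega(\cdot+y)\}F(\cdot+y)^2\|_2\\
 &\le CB^2(\ell|y|)^{1/2}(1+|y|)^{2\alpha}.
\end{align*}
By Minkowski's inequality,
\[
 \|\omega\cdot(\eta_i\star F)-\eta_i\star(\omega F)\|_2\le CB\ell^{1/4}\|\eta_i\|_* .
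\]
Let $V_i$ be the norm of the orthogonal projection of $\omega F$, in $L^2(\R)$, onto the functions with spectrum in $B_i$. Plancherel's theorem gives $\|\eta_i\star(\omega F)\|_2\le\|\wh\eta_i\|_\infty V_i$ and $\sum_iV_i^2\le V^2$. Since $N_i\le2k$, \eqref{band} follows.
\end{proof}

\subsection{Tools for the constructions}
For $u>0$ and $t=u^\alpha$, put $\cc_u(x)=\cos(ux-\xi t)$ and $\sn_u(x)=\sin(ux-\xi t)$. Since $\langle\cc_u+i\sn_u,S_j\rangle=e^{-t}\partial_j\log\varphi(u)$, their inner products with $(S_\zeta,\bar S_\sigma,\bar S_\alpha,\bar S_\beta)$ are
\begin{equation}\label{table}
\begin{aligned}
 \cc_u:&\quad -te^{-t}\,\big(0,\ 1,\ \log t,\ 0\big),\\
 \sn_u:&\quad te^{-t}\,\big(u/t,\ \xi,\ \xi\log t+\alpha\partial_\alpha\xi,\ \tan(\pi\alpha/2)\big).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:correct}
Let $1\le u^\alpha\le1/\alpha$ and $P\in L^2(f)$. There is a combination $Q$ of $\sn_u$, $\cc_u$ and $\cc_{2u}$ such that $P-Q\perp S_\sigma,S_\alpha,S_\beta$. Its coefficients are bounded by $\alpha^{-C}e^{u^\alpha}\max_{j\ne\zeta}|\langle P,\bar S_j\rangle|$.
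\end{lemma}

\begin{proof}
By \eqref{table}, the condition for $S_\beta$ determines the coefficient of $\sn_u$. Put $t_1=u^\alpha$ and $t_2=(2u)^\alpha\le t_1+1$. After the factors $t_ie^{-t_i}$ are absorbed into the unknowns, the other two conditions form a linear system with columns $(1,\log t_i)^\top$. Its determinant is $\alpha\log2$ and its entries are $O(\log1/\alpha)$.
\end{proof}

Let $J_\tau=[-\pi/\tau,\pi/\tau]$ and $f_\tau(x)=\sum_{j\in\Z}f(x+2\pi j/\tau)$. If $P$ has period $2\pi/\tau$, then $\|P\|^2=\int_{J_\tau}|P|^2f_\tau$. For every $\tau>0$,
\begin{equation}\label{wrap}
 f_\tau\le\frac\tau{2\pi}+M,\qquad 0\le f_\tau-f\le C\tau\quad\text{on }J_\tau .
\end{equation}
The first bound follows from $f_\tau\le\frac\tau{2\pi}\sum_j|\varphi(j\tau)|$. For the second, $f$ is unimodal on each half-line outside $J_\tau$. Its sum there over a progression of step $2\pi/\tau$ is at most $\tau/(2\pi)$ plus twice its supremum on that half-line, and the supremum is $O(\alpha\tau)$ by Lemma \ref{lem:density}(i).

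\section{Proofs for Section \ref{sec:main}}\label{app:B}

\subsection{Proof of Theorem \ref{thm:index}}\label{pf:index}
Let $0\neq g\in C_c^\infty(0,\infty)$. Draw $t_1,\dots,t_N$ independently from the density $|g'|/\|g'\|_1$, put $u_j=t_j^{1/\alpha}$, and consider
\[
 P_g=\frac{\|g'\|_1}N\sum_{j=1}^N\sign(g'(t_j))\,\cc_{u_j}.
\]
By \eqref{even} and $\xi=O(\alpha)$, the mean of $P_g(x)$ is $g(T)+O(\alpha)$. Its variance is at most $\|g'\|_1^2/N$. Some realization therefore satisfies $\|P_g-g(T)\|\le\|g'\|_1N^{-1/2}+O(\alpha)$.

Now let $N\to\infty$ at any rate. Lemma \ref{lem:density}(iii) and a diagonal argument give combinations $P_\sigma$ and $P_\alpha$, each of at most $N$ functions $\cc_u$, with
\begin{equation}\label{Pj}
 \|P_j-\bar S_j\|\to0,\qquad P_j\perp S_\zeta,S_\beta\qquad(j=\sigma,\alpha).
\end{equation}
The orthogonality is exact by \eqref{table}. In the same way, for continuous $h$ with compact support in $(0,\infty)$, there is such a combination $P_h$ with $\|P_h-h(T)\|\to0$.

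Take $N=\lfloor k/2\rfloor$, and choose $s$ so that $P=P_\alpha-sP_\sigma$ is orthogonal to $S_\sigma$. Then $\langle P,\bar S_\alpha\rangle^2/\|P\|^2\to1/(I_0^{-1})_{\alpha\alpha}$. By \eqref{var2} and Lemma \ref{lem:peak}, $\eff_\alpha\to1$. Exchanging $\alpha$ and $\sigma$ gives the other claim. \qed

\subsection{Proof of Theorem \ref{thm:skew}}
By monotonicity in $k$ we may assume $\kappa<\infty$. Put $y=\pi^2(1-\beta^2)\kappa/2$. For $\lambda>0$ let $h=(1-\lambda D)_+$. Since $D$ tends to infinity at $0$ and at $\infty$, the function $h$ is Lipschitz with compact support in $(0,\infty)$. In this proof $\E h$ stands for $\E h(W)$, and similarly for other functions of $t$.

\smallskip\noindent\emph{Upper bound.}
Fix $\lambda>0$ and $\delta>0$. Choose points $0<a<t_1<\dots<t_{d+1}=b$ and functions $g_i\in C_c^\infty(t_i,t_{i+1})$ such that $\supp h\subset(a,b)$ and
\[
 0\le g_i\le1-h,\qquad \E\Big(1-h-\sum_ig_i\Big)^2\le\delta^2,\qquad
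 1-e^{-t_{i+1}}\le(1+\delta)(e^{-a}-e^{-t_i}).
\]
To do so, first take $t_1$ small and $b$ large, then take $a$ small and the partition fine, and finally choose the $g_i$. Since $1-h\le\lambda D$,
\begin{equation}\label{etasup}
 \|\wh\eta_{g_i}\|_\infty\le\frac{\pi\alpha\lambda}2\sqrt{1-e^{-t_{i+1}}}.
\end{equation}

Let $P\in\cT_U$ with $\|P\|\le1$. By Lemma \ref{lem:density}(iii), \eqref{mix} and \eqref{eta},
\begin{equation}\label{split}
 |\langle P,S_\beta\rangle|\le\Big|\int L_\beta\,h\,m\,d\nu\Big|+\sum_i\Big|\int P\eta_{g_i}\Big|
 +\frac{\delta}{\sqrt{1-\beta^2}}+o(1).
\end{equation}
Here and below $o(1)$ is uniform in $U$ and $P$. The first term is at most
\[
 \Big(\frac{\E h^2}{1-\beta^2}\Big)^{1/2}\Big(\int m^2d\nu\Big)^{1/2}.
\]
For the sum we use \eqref{band} with $t\le t_i$. Its last term is at most
$Ck\alpha^{-1/2}(t_i/\min\supp g_i)^{1/(4\alpha)}$, which tends to zero because $k=O(\alpha^{-2})$. Average \eqref{band} with respect to $\nu$ over $\{t\le t_i\}$, a set of mass $e^{-a}-e^{-t_i}$. By \eqref{etasup} and the Cauchy--Schwarz inequality,
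\[
 \Big|\int P\eta_{g_i}\Big|\le\frac{\pi\alpha\lambda}2\sqrt{(1+\delta)N_i}\,\Big(\int V_i^2d\nu\Big)^{1/2}+o(1).
\]
Since $\sum_iN_i\le2k$ and $\sum_iV_i^2\le V^2$, the sum in \eqref{split} is at most
\[
 \Big(\frac{(1+\delta)y\lambda^2}{1-\beta^2}\Big)^{1/2}\Big(\int V^2d\nu\Big)^{1/2}+o(1).
\]
Combining the two bounds by means of \eqref{budget}, we obtain
\[
 \sqrt{1-\beta^2}\,|\langle P,S_\beta\rangle|\le\{\E h^2+(1+\delta)y\lambda^2\}^{1/2}+\delta+o(1).
\]
Let $\delta\to0$ and minimize over $\lambda$. By \eqref{var1} and \eqref{diag}, $\limsup\cE_\beta(k)\le\Psi(y)$.

\smallskip\noindent\emph{Lower bound.}
We may assume $y>0$. The derivative of the convex function in \eqref{Psi} is negative near $\lambda=0$ and positive at $\lambda=1/\min D$. Its minimizer $\lambda$ thus satisfies $\E[hD]=y\lambda>0$. Since $h-h^2=\lambda hD$,
\begin{equation}\label{dual}
 2\E h-\E h^2-y\lambda^2=\E h^2+y\lambda^2=\Psi(y).
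\end{equation}
Reserve $o(k)$ frequencies for the functions $P_\sigma,P_\alpha,P_h$ of Subsection \ref{pf:index}, and one for $u_0=\alpha^{-1/\alpha}$. With the remaining $N\sim k$ frequencies form
\[
 P_1(x)=\frac{2y\lambda}{\pi\alpha N}\sum_{j=1}^N\frac{\sin(t_j^{1/\alpha}x)}{\sqrt{1-e^{-t_j}}},
\]
where the $t_j$ are independent with density $h(t)D(t)e^{-t}/(y\lambda)$. By \eqref{odd}, the mean of $P_1(x)$ is $\vep h(T)+O(\alpha)$. Uniformly for $t\in\supp h$,
\[
 \|\sin(t^{1/\alpha}\cdot)\|^2=\tfrac12\{1-\operatorname{Re}\varphi(2t^{1/\alpha})\}\to\tfrac12(1-e^{-t}).
\]
The expected squared distance of $P_1$ from its mean is therefore at most
\[
 \frac{2y^2\lambda^2}{\pi^2\kappa}+o(1)=(1-\beta^2)y\lambda^2+o(1).
\]
Put $P=(P_1-\beta P_h)/(1-\beta^2)$. Its mean is $L_\beta h(T)+o(1)$ in $L^2(f)$. Taking expectations and using \eqref{dual}, we find a realization with
\begin{equation}\label{real}
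 2\langle P,S_\beta\rangle-\|P\|^2\ge\frac{\Psi(y)}{1-\beta^2}-o(1).
\end{equation}
In particular, $\|P\|$ is bounded.

It remains to make $P$ orthogonal to the other scores. We have $|\langle P,S_\zeta\rangle|\le C\|P_1'\|_\infty\le e^{C/\alpha}=o(K)$, while $\langle\sn_{u_0},S_\zeta\rangle=K$. Subtracting an $o(1)$ multiple of $\sn_{u_0}$ thus achieves $P\perp S_\zeta$. Next subtract the combination of $P_\sigma$ and $P_\alpha$ that achieves $P\perp S_\sigma,S_\alpha$. By \eqref{Pj}, this leaves the inner products with $S_\zeta$ and $S_\beta$ unchanged. It differs by $o(1)$ from an orthogonal projection, so it increases $\|P\|$ by at most $o(1)$. Hence \eqref{real} still holds. Its left side is at most $\langle P,S_\beta\rangle^2/\|P\|^2$, and \eqref{var2} and \eqref{diag} finish the proof. \qed

\subsection{Proof of Theorem \ref{thm:loc}}\label{pf:loc}
Let $G(u)=iu\varphi(u)$, the Fourier transform of $-f'$. Let $\Pi$ be the probability measure $|G(u)|^2du/(\pi A)$ on $(0,\infty)$. Under $\Pi$, the variable $2u^\alpha$ has the gamma law of shape $3/\alpha$. By the central limit theorem,
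\begin{equation}\label{clt}
 \sqrt{3\alpha}\,\Big(\log u-\frac1\alpha\log\frac3{2\alpha}\Big)\ \text{ converges in law to }N(0,1).
\end{equation}
By \eqref{stirling}, the left side equals $z(\alpha,k)+o(1)$ whenever $\log u=\log(kM)+O(\log1/\alpha)$.

Fix a smooth even function $\chi$ with $\mathbf 1_{[-1,1]}\le\chi\le\mathbf 1_{[-2,2]}$. Let $\psi(u)$ be either $1-\chi(u/w)$ or $\chi(u/v)\{1-\chi(u/w)\}$, where $v,w>0$. Then
\[
 |(\psi G)^{(j)}(u)|\le C_j|u|^{-j}(1+\alpha|u|^\alpha)^j\,|G(u)|\,\mathbf 1_{\{|u|\ge w\}}.
\]
The moments of $\alpha u^\alpha$ under $\Pi$ are bounded, so
\begin{equation}\label{deriv}
 \|(\psi G)^{(j)}\|_2^2\le C_jAw^{-2j},\qquad j\ge1.
\end{equation}
In particular, write $-f'=\eta_0+\eta_1$ with $\wh\eta_0(u)=\chi(u/w)G(u)$. Then
\begin{equation}\label{lowhigh}
 \|\eta_0\|_2^2\le A\,\Pi((0,2w]),\qquad \int x^{2j}\eta_1^2\le C_jAw^{-2j}.
\end{equation}
For part (i), by subsequences and monotonicity in $k$, it suffices to treat $z(\alpha,k)\to z\in\R$.

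\smallskip\noindent\emph{Upper bound in} (i).
Let $P\in\cT_U$ with $\|P\|\le1$, and put $r=\alpha^2/(kM)$. By \eqref{sup},
\[
 \Big|\int_{|x|\le r}Pf'\Big|^2\le\frac{CkrA}\alpha=\frac{C\alpha A}M=o(I_{\zeta\zeta}).
\]
Take $w=1/(\alpha r)$ in \eqref{lowhigh}. Then $\|\eta_0\|_2^2\le\{\Phi(z)+o(1)\}A$ by \eqref{clt}, and $\int_{|x|>r}\eta_1^2\le C\alpha^2A$. Lemma \ref{lem:peak} now gives
\[
 \Big|\int_{|x|>r}Pf'\Big|^2\le\int_{|x|>r}\frac{f'^2}f
 \le\frac{1+o(1)}{f(0)}\int_{|x|>r}f'^2+o(I_{\zeta\zeta})
 \le\{\Phi(z)+o(1)\}I_{\zeta\zeta}.
\]
By \eqref{var1} and \eqref{diag}, all three efficiencies are at most $\Phi(z)+o(1)$.

\smallskip\noindent\emph{Lower bound in} (i).
Consider the grid $\{\tau,\dots,k\tau\}$, at first with any $\tau\le\alpha M$. Put $\psi(u)=\chi(2u/(k\tau))\{1-\chi(\alpha r_0u)\}$ and
\[
 P(x)=\frac\tau{2\pi}\sum_{j\in\Z}(\psi G)(j\tau)e^{-ij\tau x}
 =\frac\tau\pi\sum_{j=1}^k\psi(j\tau)|G(j\tau)|\,\sn_{j\tau}(x).
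\]
By \eqref{table} and Parseval's identity,
\[
 \Delta:=\langle P,S_\zeta\rangle=\frac\tau\pi\sum_{j=1}^k\psi(j\tau)|G(j\tau)|^2\ge\int_{J_\tau}P^2 .
\]
The function $\psi|G|^2$ has total variation $O(K^2)$, and $\tau K^2=o(A)$ by \eqref{stirling}. Hence $\Delta/A=\int\psi\,d\Pi+o(1)$. On $J_\tau$ we have $\tau|x|\le\frac\pi2|e^{i\tau x}-1|$. Parseval's identity and \eqref{deriv} therefore give
\[
 \int_{J_\tau}x^2P^2\le\frac C\tau\sum_j|(\psi G)((j+1)\tau)-(\psi G)(j\tau)|^2
 \le C\|(\psi G)'\|_2^2\le C\alpha^2r_0^2A.
\]
Split $\|P\|^2=\int_{J_\tau}P^2f_\tau$ at $|x|=r_0$. By \eqref{wrap} and Lemma \ref{lem:peak}, $\|P\|^2\le f(0)\Delta+o(MA)$. Consequently, if $\int\psi\,d\Pi$ stays away from zero,
\begin{equation}\label{attain}
 \frac{\langle P,S_\zeta\rangle^2}{\|P\|^2}\ge\Big(\int\psi\,d\Pi-o(1)\Big)I_{\zeta\zeta}.
\end{equation}

Now take $\tau=\alpha M$. Under $\Pi$ we have $\alpha u^\alpha\to3/2>6/5$ in probability, so the lower cutoff in $\psi$ is negligible. Thus $\int\psi\,d\Pi\to\Phi(z)$ by \eqref{clt}. The frequencies of $P$ satisfy $u\ge1/r_0$ and $u^\alpha\le C/\alpha$. Hence \eqref{table} gives $|\langle P,\bar S_j\rangle|\le\alpha^{-C}r_0A$ for $j\ne\zeta$. Apply Lemma \ref{lem:correct} with $u=\tau$, noting that $\alpha\tau^\alpha\to1/e$. The correction $Q$ uses only grid points, and by \eqref{stirling},
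\[
 \limsup\Big(\frac{\|Q\|}{\sqrt{MA}}\Big)^\alpha\le e^{1/e}\cdot\frac56\cdot\frac{\sqrt{27/8}}e<0.82 .
\]
So $\|Q\|=o(\sqrt{MA})$ and $\langle Q,S_\zeta\rangle=o(A)$, and \eqref{attain} holds for $P-Q$ as well. By \eqref{var2} and \eqref{diag}, $\cE_\zeta(k)\ge\cE_\zeta^{\rm eq}(k)\ge\Phi(z)-o(1)$.

For $\cE_*$, set aside $\lceil\alpha^{-3}\rceil$ of the $k$ frequencies, which does not change $z$. By \eqref{Pj}, Theorem \ref{thm:skew} and \eqref{diag}, they can be placed so that $\wt I_{jj}/I_{jj}\to1$ for $j=\sigma,\alpha,\beta$. Use the others for the grid above, and apply \eqref{jointeff}.

\smallskip\noindent\emph{Upper bound in} (ii).
We may assume $k\le4^{1/\alpha}$, since otherwise $k\delta_\alpha\to\infty$. Splitting at $|x|=r_0$ and using $xS_\zeta=1+S_\sigma$, we get
\[
 \|f'\|_*\le Cr_0^{1/4}I_{\zeta\zeta}^{1/2}+Cr_0^{-3/4}\le K\alpha^{1/(4\alpha)}e^{C/\alpha}.
\]
Apply Proposition \ref{prop:bands} to the single function $-f'$, whose transform has $\|G\|_\infty=K$. The last term of \eqref{band} is $o(K)$. By \eqref{budget}, there is a point $(\vep,t)$ with $V^2\le(1+o(1))/(e^{-a}-e^{-b})$. Since $a$ and $b$ are arbitrary, $\wt I_{\zeta\zeta}\le(1+o(1))\,2kK^2$. Lemma \ref{lem:peak} and \eqref{diag} give the claim.

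\smallskip\noindent\emph{Lower bound in} (ii).
We may assume $N=k-2\ge1$. Put $\tau=\alpha^{-1/\alpha}/N$ and $P=\sum_{j=N+1}^{2N}\sn_{j\tau}$. Uniformly for $s\in[1,2]$,
\[
 |G(s\alpha^{-1/\alpha})|=Ks\exp\{-(s^\alpha-1)/\alpha\}\sim K,
\]
so $\langle P,S_\zeta\rangle\sim NK$. Since $\limsup k^\alpha<e$, we have $M=o(\tau)$, and \eqref{wrap} gives $\|P\|^2\le(1+o(1))N/2$. For $j\ne\zeta$, the inner products $|\langle P,\bar S_j\rangle|\le\alpha^{-C}ke^{-1/\alpha}$ are exponentially small. Lemma \ref{lem:correct} with $u=1$ removes them by means of two more frequencies, with coefficients $o(1)$. Therefore $1/(\wt I^{-1})_{\zeta\zeta}\ge(1+o(1))\,2NK^2$, as required. \qed

\subsection{Proof of Theorem \ref{thm:grid}}
Let $U=\{\tau,\dots,k\tau\}$. Passing to a subsequence, assume that $\tau^\alpha\to a$ and $(k\tau)^\alpha\to b$, where $0\le a\le b\le\infty$.

\smallskip\noindent\emph{Upper bounds.}
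Let $g$ be smooth with compact support in $(0,\infty)\setminus[a,b]$. For small $\alpha$, the function $\wh\eta_g$ vanishes on $U\cup(-U)\cup\{0\}$, so $\int P\eta_g=0$ for $P\in\cT_U$. By \eqref{eta} and Lemma \ref{lem:density}(iii), $\wt I_{\beta\beta}\le\|L_\beta(1-g(T))\|^2+o(1)$. Letting $g$ increase to the indicator of $(0,\infty)\setminus[a,b]$, we obtain
\begin{equation}\label{range}
 \limsup\eff_\beta(U)\le e^{-a}-e^{-b}.
\end{equation}
In (i) with $R<\infty$ we have $b=Ra$. The right side is zero for $R=1$. For $R>1$ its maximum is $(1-R^{-1})R^{-1/(R-1)}$, attained at $a=(\log R)/(R-1)$.

For (ii) we first show that
\begin{equation}\label{top}
 \limsup\alpha(k\tau)^\alpha<3/2\quad\Longrightarrow\quad\eff_\zeta(U)\to0.
\end{equation}
Choose $s\in(6/5,3/2)$ with $k\tau\le w:=(s/\alpha)^{1/\alpha}$, and use the decomposition in \eqref{lowhigh}. The function $\eta_1$ is integrable and $\wh\eta_1=0$ on $[-w,w]$. Hence $\langle P,S_\zeta\rangle=\int P\eta_0$ for $P\in\cT_U$, and
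\[
 \wt I_{\zeta\zeta}\le\int\frac{\eta_0^2}f
 \le\frac CM\|\eta_0\|_2^2+2\int_{|x|>r_0}\frac{f'^2}f+2\int_{|x|>r_0}\frac{\eta_1^2}f .
\]
The first two terms are $o(I_{\zeta\zeta})$ by \eqref{clt}, \eqref{lowhigh} and Lemma \ref{lem:peak}. For $|x|>r_0$, Lemma \ref{lem:density}(ii) and $Mr_0\le1$ give $1/f(x)\le e^{C/\alpha}M^{-1}(x/r_0)^2$. For every $j\ge1$, the third term is thus at most
\[
 C_j\,e^{C/\alpha}\,\frac AM\,(r_0w)^{-2j}=C_j\,\frac AM\,\Big\{e^C\Big(\frac6{5s}\Big)^{2j}\Big\}^{1/\alpha}.
\]
A large fixed $j$ proves \eqref{top}.

Now let $\alpha k^\alpha\to\kappa<\infty$. Along a further subsequence, either the hypothesis of \eqref{top} holds or $a\ge3/(2\kappa)$. Since $\eff_*\le\min(\eff_\zeta,\eff_\beta)$, the bound in (ii) follows from \eqref{top} and \eqref{range}.

\smallskip\noindent\emph{Approximation on the grid.}
Suppose $a<b$ and let $g\in C_c^\infty(a,b)$. We claim that $g(T)$ and $\vep g(T)$ are within $o(1)$ of $\cT_U$ in $L^2(f)$. Let $q(u)$ be $\frac d{du}g(u^\alpha)$ or $2g(u^\alpha)/(\pi u)$, and put
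\[
 Q_0(x)=\int_0^\infty q(u)e^{iux}du,\qquad
 Q(x)=\tau\sum_{j=1}^kq(j\tau)e^{ij\tau x}=\sum_{j\in\Z}Q_0(x+2\pi j/\tau).
\]
The last equality is Poisson's formula, valid once $\supp q\subset(\tau,k\tau)$. The function $q$ vanishes below $u_0=(\min\supp g)^{1/\alpha}$, and $\tau/u_0\to0$. Since $|q|\le C/u$ and $|q''|\le C/u^3$, we have $|Q_0(x)|\le C(u_0x)^{-2}$. Thus $Q-Q_0=o(1)$ uniformly on $J_\tau$, and $Q_0=o(1)$ uniformly outside $J_\tau$. By \eqref{wrap} and Parseval's identity,
\[
 \int_{\R\setminus J_\tau}|Q|^2f=\int_{J_\tau}|Q|^2(f_\tau-f)\le C\tau^2\sum_jq(j\tau)^2\le\frac{C\tau}{u_0}\to0.
\]
Hence $\|Q-Q_0\|\to0$. Taking real or imaginary parts and using \eqref{even} or \eqref{odd} proves the claim.

\smallskip\noindent\emph{Lower bound in} (i).
By monotonicity we may assume $1<R<\infty$. Take $\tau^\alpha=a=(\log R)/(R-1)$, so that $b=Ra$. The approximants just constructed have derivatives bounded by $C(\max\supp g)^{1/\alpha}=o(k\tau)$, whereas $\langle\sn_{k\tau},S_\zeta\rangle\sim k\tau e^{-b}$. After subtracting $o(1)$ multiples of $\sn_{k\tau}$, we may therefore assume that they are orthogonal to $S_\zeta$.

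As functions of $T$, the limits $L_\sigma$ and $L_\alpha$ are linearly independent on $(a,b)$. So there are $g_1,g_2\in C_c^\infty(a,b)$ for which the matrix $(\langle g_i(T),L_j\rangle)_{i=1,2;\,j=\sigma,\alpha}$ has an invertible limit. The approximant of $L_\beta g(T)$ has inner products $o(1)$ with $\bar S_\sigma$ and $\bar S_\alpha$. We remove them by subtracting $o(1)$ multiples of the approximants of $g_1(T)$ and $g_2(T)$. Then \eqref{var2} and \eqref{diag} give
\[
 \liminf\eff_\beta(U)\ge\frac{\{\E g(W)\}^2}{\E g(W)^2}.
\]
The right side tends to $e^{-a}-e^{-b}$ as $g\uparrow\mathbf 1_{(a,b)}$.

\smallskip\noindent\emph{Lower bound in} (ii).
Let $\alpha k^\alpha\to\infty$ and choose $\tau$ with $(k\tau)^\alpha=2/\alpha$. Then $a=0$ and $b=\infty$. The approximation above and Lemma \ref{lem:density}(iii) give $\wt I_{jj}/I_{jj}\to1$ for $j=\sigma,\alpha,\beta$. Also $\tau\le\alpha M$ for small $\alpha$, so \eqref{attain} applies, and $\int\psi\,d\Pi\to1$ because $6/5<3/2<2$. Thus $\wt I_{\zeta\zeta}/I_{\zeta\zeta}\to1$, and \eqref{jointeff} gives $\eff_*(U)\to1$. \qed

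\end{document}
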